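\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hs}{\widehat\sigma}

\title{Finite-Sample Limits on Coefficient Fusion by the Square-Root Clustered Lasso in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many nonzero coefficients the square-root clustered Lasso actually makes equal. We show that a sparse fit fuses very few of them, whatever the true signal. Suppose that $k$ of $p$ variables are selected at the usual penalty level, that the selected columns are well conditioned, and that the residual is of the order of the noise. Then the expected number of fusions is $O(k^2\log p/p)$. If $k\le p^\gamma$ with $\gamma<1$, then with high probability no cluster has more than $1/(1-\gamma)$ members. The first bound follows from an inequality valid for every normalized design. Its leading constant and the threshold $1/(1-\gamma)$ are both sharp.
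Under a sparse eigenvalue condition, we further prove a bound that holds simultaneously for all values of the two tuning parameters. It covers every data-driven tuning rule and the least-squares clustered Lasso. As a consequence, a sparse fit containing one cluster of logarithmic size has squared prediction error at least of order $\sigma^2p^2/(k\log p)$, which exceeds that of unpenalized least squares.
\end{abstract}

\section{Introduction}

Regression with many predictors is usually made tractable by assuming that the coefficient vector has a simple structure. Consider data
\begin{equation}\label{model}
y=\mu+\sigma\epsilon\in\R^n
\end{equation}
and a fixed design $X\in\R^{n\times p}$, where $\sigma>0$ is unknown. The linear model corresponds to $\mu=X\beta^0$, but we assume nothing about $\mu$.

The Lasso \cite{tib} looks for a vector with few nonzero entries. The clustered Lasso of She \cite{she} also looks for few distinct entries, through the penalty
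\begin{equation}\label{pen}
f(\beta):=\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|,\qquad \lambda_1,\lambda_2>0 .
\end{equation}
It can be computed at large scale \cite{lin}. Recently, Wang, Xiao and Shi \cite{wxs} combined \eqref{pen} with the square-root loss of \cite{bcw} to obtain the square-root clustered Lasso (SRCL)
\begin{equation}\label{srcl}
\hb\in\arg\min_{\beta\in\R^p}\Big\{\frac1{\sqrt n}\|y-X\beta\|_2+f(\beta)\Big\}.
\end{equation}
They gave a noise-level-free tuning rule, a prediction bound and a fast solver, with the aim of selecting and grouping variables when $p\gg n$. Their theory does not address the grouping. We therefore ask: \emph{how many of the selected coefficients does \eqref{srcl} make equal?}

There is a reason to expect few. With $\tau:=\lambda_1+(p-1)\lambda_2$, we have
\begin{equation}\label{ident}
f(\beta)=\tau\|\beta\|_1-2\lambda_2\sum_{i<j,\ \beta_i\beta_j>0}\min\{|\beta_i|,|\beta_j|\},
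\qquad \lambda_2<\frac{\tau}{p-1}.
\end{equation}
Each selected coefficient is attracted by all the zero coefficients, so its attraction to another selected one is only of order $1/p$ relative to the shrinkage. This observation does not by itself control exact ties. The selected set is random, the columns interact, and there are about $p^2$ candidate pairs. We prove the following results.
\begin{enumerate}
\item[(i)] For every normalized design and fixed tuning parameters, the number of distinct nonzero values of $\hb$ is at least the numerical rank of the selected columns, up to an error with an explicit mean. We also bound the largest cluster (Theorem~\ref{thm:fixed}).
\item[(ii)] Under a sparse eigenvalue condition, a bound of the same kind holds over the whole two-parameter solution path at once (Theorem~\ref{thm:unif}). A sizeable cluster in a sparse fit then forces a very large prediction error (Corollary~\ref{cor:price}).
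\item[(iii)] The leading constant in the mean and the threshold for the largest cluster are attained (Theorem~\ref{thm:sharp}).
\end{enumerate}

Earlier work mostly concerns recovery of the whole pattern, or sufficient conditions for a tie. The closest result is due to She \cite{she}, who showed that the clustered Lasso can be inconsistent for the true clustering and proposed a reweighted version. Inconsistency still allows most of a group to be fused, which our bounds exclude. Hejn\'y et al.\ \cite{hwbk} found the limit law of the pattern for polyhedral penalties with $p$ fixed. Schneider and Tardivel \cite{st} characterized the Lasso and SLOPE patterns that occur for some response. For ordered $\ell_1$ penalties, sufficiently correlated columns are always tied \cite{br,fn}, and Theorem~\ref{thm:fixed} is a converse of this type of statement for \eqref{pen}. Other fusion methods with recovery guarantees are studied in \cite{kfw,bbrm}. To our knowledge, no finite-sample upper bound on fusions was available for general designs.

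Several of our tools are classical. The description of \eqref{pen} by level sets comes from submodular analysis \cite{bach}. Lemma~\ref{lem:expand} is a finite-dimensional change-of-measure inequality of the kind used for shifts on Wiener space \cite{uz}. Its first-order form is Stein's formula, which gives the degrees of freedom of Lasso problems \cite{tt}. Bounding the time that a monotone quantity spends in a short interval is also the idea behind isolation lemmas \cite{bv}. The step specific to \eqref{pen} is Lemma~\ref{lem:window}: its dual ball allows only $O(k)$ residual correlations near the level at which the first $k$ variables are selected.

Section~\ref{sec:pre} collects definitions and properties of the penalty. Section~\ref{sec:fixed} treats fixed tuning parameters, and Section~\ref{sec:unif} treats all tuning parameters simultaneously. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:con} concludes.

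\medskip\noindent\textbf{Notation.}
We put $A:=X/\sqrt n$ and $\hs:=\|y-X\hb\|_2/\sqrt n$. For an index set $I$, $A_I$ is the corresponding column submatrix, $\mathbf 1_I$ is the indicator vector, and $z(I):=\sum_{i\in I}z_i$. The orthogonal projector onto a subspace $V$ is $P_V$. Scalar functions act on vectors componentwise, and $\nabla$ denotes a gradient or a Jacobian.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Concepts and Assumptions}

We first define the quantities to be bounded.

\begin{definition}[Clusters and Fusions]
Let $\beta\in\R^p$ have support $S$. A \emph{cluster} is a maximal set of indices on which $\beta$ takes one nonzero value. The number of clusters is $K(\beta)$, and the number of \emph{fusions} is
\[
N(\beta):=|S|-K(\beta)=\sum_{\text{clusters }G}(|G|-1).
\]
A positive cluster $G$ \emph{occupies the ranks} $a+1,\dots,a+|G|$ if exactly $a$ entries of $\beta$ exceed its value. Negative clusters are ranked through $-\beta$. We write $N_{a,m}(\beta)$ for the sum of $|G|-1$ over the clusters of either sign whose ranks lie in $\{a+1,\dots,a+m\}$.
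\end{definition}

Let $\mathcal B_k$ be the set of vectors with at most $k$ positive and at most $k$ negative entries. On this set, $N=N_{0,k}$.

\begin{assumption}\label{as:design}
The columns of $X$ have Euclidean norm $\sqrt n$.
\end{assumption}

\begin{assumption}\label{as:noise}
The vector $\epsilon$ has a density $e^{-U}$, where $U\in C^2(\R^n)$ and $\nabla^2U\preceq I_n$.
\end{assumption}

Assumption~\ref{as:noise} covers the standard Gaussian noise of \cite{wxs}. After rescaling, it also covers independent logistic or Student errors. It implies
\begin{equation}\label{shift}
e^{-U(x+v)}\ge e^{-U(x)}\exp\big(-\langle\nabla U(x),v\rangle-\|v\|_2^2/2\big).
\end{equation}
Set $g:=A^\top\nabla U(\epsilon)$, which equals $A^\top\epsilon$ in the Gaussian case. Integrating \eqref{shift} with $v=-sA_j$ gives
\begin{equation}\label{subg}
\E e^{sg_j}\le e^{s^2/2}\quad(s\in\R),\qquad\text{and hence}\qquad \PP(\|g\|_\infty>L)\le 2pe^{-L^2/2}.
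\end{equation}

All maps that we differentiate are semialgebraic. Such a map, defined on a semialgebraic set $B\subseteq\R^n$, is $C^1$ on an open subset of $B$ whose complement in $B$ is Lebesgue null \cite{bcr}. Two such maps that agree on a semialgebraic set have the same derivative almost everywhere (a.e.) on it.

\subsection{Preliminary Results on the Subgradients of the Penalty}

If $|I|=j$, then
\[
f(\pm\mathbf 1_I)=c_j:=j\big(\tau-(j-1)\lambda_2\big),\qquad c_j-c_{j-1}=\tau-2(j-1)\lambda_2 .
\]
The \emph{level vectors} of $\beta$ are $\mathbf 1_{\{i:\beta_i\ge s\}}$ for its positive values $s$, and $-\mathbf 1_{\{i:\beta_i\le s\}}$ for its negative values $s$. Denote them by $v_1,\dots,v_K$, where $K=K(\beta)$. Then
\begin{equation}\label{layer}
\beta=\sum_{l=1}^K d_lv_l,\qquad
f(\beta)=\sum_{l=1}^K d_lf(v_l)=\sum_{j=1}^p(c_j-c_{j-1})\big(\beta^+_{(j)}+\beta^-_{(j)}\big).
\end{equation}
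Here the \emph{gaps} $d_l>0$ are the distances between consecutive points of the set $\{0,\beta_1,\dots,\beta_p\}$, and $\beta^\pm_{(j)}$ are the decreasing rearrangements of the positive and negative parts of $\beta$. The penalty is additive in \eqref{layer} because no coordinate, and no difference of two coordinates, takes opposite signs on two level vectors. The span $\mathcal L(\beta)$ of the level vectors consists of the vectors that are constant on each cluster and zero off the support.

By \eqref{layer}, the unit ball of the dual norm is
\[
D=\{z:\ |z(I)|\le c_{|I|}\text{ for all }I\}.
\]
Moreover, $z\in\partial f(\beta)$ if and only if $z\in D$ and $\langle z,v_l\rangle=f(v_l)$ for every $l$.

For a compact interval $J\subset[0,\infty)$, let $\phi_J$ be the odd nondecreasing function
\[
\phi_J(x):=\int_0^x\mathbf 1\{|s|\in J\}\,ds .
\]

\begin{lemma}\label{lem:window}
Let $z\in D$.
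\begin{enumerate}
\item[(i)] For each integer $j\ge0$, at most $j$ entries of $z$ exceed $\tau-j\lambda_2$. The same holds for $-z$.
\item[(ii)] Suppose that $z\in\partial f(\beta)$ and that $i$ belongs to a cluster with ranks in $\{a+1,\dots,a+m\}$. Then
\[
\operatorname{sign}(\beta_i)z_i\in J_{a,m}:=[\tau-2(a+m-1)\lambda_2,\ \tau-2a\lambda_2].
\]
\item[(iii)] If $m\ge2$, $a+m\le k\le p/2$ and $J=J_{a,m}$, then
\[
\|\phi_J(z)\|_\infty\le2\lambda_2(m-1),\qquad
\|\phi_J(z)\|_1\le\min\{8\lambda_2k(m-1),\ 2\lambda_2k(k-1)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of any $j+1$ entries is at most $c_{j+1}/(j+1)=\tau-j\lambda_2$. This proves (i).

For (ii), we may assume that the cluster $G$ is positive and occupies exactly the stated ranks. Let $I$ be the set of the $a$ larger entries. Then $z(I)=c_a$ and $z(I\cup G)=c_{a+m}$. The constraints for $I\cup\{i\}$ and $(I\cup G)\setminus\{i\}$ give
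\[
c_{a+m}-c_{a+m-1}\le z_i\le c_{a+1}-c_a .
\]

For (iii), the interval $J$ has length $2\lambda_2(m-1)$, and its left endpoint is at least $\tau_0:=\tau-2(k-1)\lambda_2>0$. By (i), $\phi_J(z)$ has fewer than $4k$ nonzero entries. This gives the $\ell_\infty$ bound and the first $\ell_1$ bound. Finally, let $I=\{i:z_i>\tau_0\}$ and $j=|I|$. The positive entries of $\phi_J(z)$ sum to at most
\[
z(I)-j\tau_0\le\lambda_2\,j(2k-1-j)\le\lambda_2k(k-1).
\]
The negative entries are treated in the same way.
\end{proof}

\section{Fusion Bound Analysis for Fixed Tuning Parameters}\label{sec:fixed}

\subsection{A Volume Expansion Inequality}

An event is unlikely if an injective map can greatly enlarge its volume while moving each point only slightly. The next lemma makes this precise and supplies such maps.

\begin{lemma}\label{lem:expand}
Suppose that Assumptions~\ref{as:design}--\ref{as:noise} hold. Let $B\subseteq\R^n$ and $\xi:B\to\R^p$ be semialgebraic, and put $H(x):=x+A\xi(x)$.
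\begin{enumerate}
\item[(i)] If $H$ is injective, then, with all functions evaluated at $\epsilon$,
\begin{equation}\label{expmom}
\E\Big[\mathbf 1_B\,|\det\nabla H|\exp\big(-\langle\xi,g\rangle-\|\xi\|_1^2/2\big)\Big]\le1 .
\end{equation}
In particular, for all $\Delta,L,R>0$,
\begin{equation}\label{markov}
\PP\big(\epsilon\in B,\ \|\xi\|_1\le\Delta,\ \|g\|_\infty\le L,\ |\det\nabla H|\ge R\big)\le R^{-1}e^{\Delta L+\Delta^2/2}.
\end{equation}
\item[(ii)] Let $w:B\to\R^n$ be semialgebraic and monotone, and let $\xi=t\phi_J(A^\top w)$ with $t>0$. Then $H$ is injective, and a.e.\ on $B$,
\begin{equation}\label{det}
\det\nabla H=\det\big(I+tA_W^\top(\nabla w)A_W\big),\qquad W:=\{j:|A_j^\top w|\in J\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For injective $H$, a change of variables gives $\int_B|\det\nabla H(x)|\,e^{-U(H(x))}dx\le1$. Combining this with \eqref{shift} and $\|A\xi\|_2\le\|\xi\|_1$ proves \eqref{expmom}. Markov's inequality then gives \eqref{markov}.

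For (ii), suppose that $H(x)=H(x')$, and put $z=A^\top w(x)$ and $z'=A^\top w(x')$. Taking the inner product with $w(x)-w(x')$ yields
\[
\langle x-x',w(x)-w(x')\rangle+t\sum_j\big(\phi_J(z_j)-\phi_J(z_j')\big)(z_j-z_j')=0 .
\]
Every term is nonnegative. Hence $\phi_J(z)=\phi_J(z')$, and so $x=x'$.

The chain rule gives $\nabla H=I+tA_WA_W^\top\nabla w$. The endpoints of $J$ cause no difficulty, because $A_j^\top\nabla w=0$ a.e.\ on each level set of $A_j^\top w$. Now \eqref{det} follows from the identity $\det(I+YZ)=\det(I+ZY)$.
\end{proof}

We apply the lemma to the solution $w$ of the dual of \eqref{srcl}, namely
\[
\max\{\langle w,y\rangle:\ \|w\|_2\le1,\ A^\top w\in D\}.
\]
The optimal value is a convex semialgebraic function of $y$, and for a.e.\ $y$ the maximizer is unique and equals its gradient. We regard $w$ as a function of $\epsilon$. It is monotone, and $\nabla w$ is symmetric positive semidefinite a.e. For every primal solution $\hb$ with residual $r=y-X\hb$, the optimality conditions are
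\begin{equation}\label{kkt}
z:=A^\top w\in\partial f(\hb),\qquad w=r/\|r\|_2\ \text{ if }r\ne0 .
\end{equation}

\begin{lemma}\label{lem:jac}
Almost surely, every solution $\hb$ with $K(\hb)<n$ satisfies $r\neq0$ and
\[
\nabla w=\frac{\sigma}{\sqrt n\,\hs}\,P,\qquad P:=P_{(V+\R w)^\perp},\quad V:=A\mathcal L(\hb).
\]
\end{lemma}

\begin{proof}
There are finitely many systems of level vectors. Fix one with $K<n$, and consider the semialgebraic set of responses that admit a solution with this system. Almost surely $y\notin V$, so $P_{V^\perp}r=P_{V^\perp}y\ne0$. The equations $\langle w,Av_l\rangle=f(v_l)$ show that $w_0:=P_Vw$ is constant on this set. Therefore, on this set,
\[
w=w_0+\sqrt{1-\|w_0\|_2^2}\,\frac{P_{V^\perp}y}{\|P_{V^\perp}y\|_2},\qquad
\frac{\|P_{V^\perp}y\|_2}{\|r\|_2}=\sqrt{1-\|w_0\|_2^2}.
\]
The derivative of the first expression in $y$ is $P/\|r\|_2$, since $V+\R y=V+\R w$. Multiplying by $\sigma$ gives the derivative in $\epsilon$.
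\end{proof}

\subsection{The Number of Fusions and the Largest Cluster}

Nearly identical columns can be fused by an extremely small $\lambda_2$, so a bound for all designs must discount such fusions. For $\beta$ with support $S$ and $\kappa>0$, let $\operatorname{rank}_\kappa(A_S)$ be the number of singular values of $A_S$ that are at least $\kappa$. Define
\[
N^\kappa(\beta):=\big(\operatorname{rank}_\kappa(A_S)-K(\beta)\big)_+ .
\]
This is the reduction in dimension beyond what the collinearity of the selected columns explains. It equals $N(\beta)$ when $A_S^\top A_S\succeq\kappa^2I$.

\begin{theorem}[Fixed Tuning]\label{thm:fixed}
Suppose that Assumptions~\ref{as:design}--\ref{as:noise} hold. Fix $\lambda_1,\lambda_2,\kappa,M>0$ and an integer $2\le k\le p/2$. Let $\hb$ be any measurable solution of \eqref{srcl}, with support $S$, and define
\[
\mathcal E:=\{\hb\in\mathcal B_k,\ \hs\le M\sigma\},\qquad
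\mathcal E_\kappa:=\mathcal E\cap\{A_S^\top A_S\succeq\kappa^2I\},\qquad
\kappa_*^2:=\kappa^2-2k\tau^2 .
\]
\begin{enumerate}
\item[(i)] If $\kappa_*^2>0$, then
\begin{equation}\label{mean}
\E\big[N^\kappa(\hb)\mathbf 1_{\mathcal E}\big]\le\frac{2M\sqrt n\,\lambda_2}{\kappa_*^2}\,k(k-1)\sqrt{2\log(2p/k)} .
\end{equation}
With no condition on $\kappa_*^2$, the same bound holds with $(N^\kappa-1)_+$ in place of $N^\kappa$ and $\kappa^2$ in place of $\kappa_*^2$.
\item[(ii)] If $\kappa_*^2>0$ and $\vartheta:=2M\lambda_2k\sqrt{n\log p}/\kappa_*^2\le1/100$, then for every integer $m\ge2$,
\begin{equation}\label{big}
\PP\big(\mathcal E_\kappa,\ \hb\text{ has a cluster of size at least }m\big)\le2k(36\vartheta)^{m-1}+3/p .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $J=J_{0,k}$ in Lemma~\ref{lem:expand}(ii). Put $\phi:=\phi_J(z)$, $\Lambda:=2\lambda_2k(k-1)$, and
\[
Q:=\operatorname{tr}\big(A_W^\top(\nabla w)A_W\big)\ge0,\qquad
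e_t:=\exp\big(-t\langle\phi,g\rangle-t^2\|\phi\|_1^2/2\big).
\]
Lemma~\ref{lem:window}(iii) gives $\|\phi\|_1\le\Lambda$ and $\|\phi\|_\infty\le\Lambda/k$. These bounds hold whether or not $\hb$ is sparse. The determinant \eqref{det} is at least $1+tQ$, so \eqref{expmom} implies
\[
\E[Qe_t]\le\E[(1-e_t)/t]\le\E\langle\phi,g\rangle+t\Lambda^2/2 .
\]
Letting $t\downarrow0$ and using Fatou's lemma, we obtain $\E Q\le\E\langle\phi,g\rangle\le\Lambda\,\E\bar g$, where $\bar g$ is the mean of the $k$ largest values of $|g_j|$. By Jensen's inequality and \eqref{subg}, for $s>0$,
\[
e^{s\E\bar g}\le\frac1k\sum_j\E e^{s|g_j|}\le\frac{2p}{k}e^{s^2/2}.
\]
Optimizing over $s$ yields
\begin{equation}\label{trace}
\E Q\le\Lambda\sqrt{2\log(2p/k)} .
\end{equation}

Next we bound $Q$ from below on $\mathcal E\cap\{N^\kappa(\hb)>0\}$. On this event $K(\hb)<n$, so Lemma~\ref{lem:jac} applies, and $S\subseteq W$ by Lemma~\ref{lem:window}(ii). The projector $I-P$ is the sum of $ww^\top$ and a projector of rank at most $K(\hb)$. Hence
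\[
A_S^\top PA_S=A_S^\top A_S-z_Sz_S^\top-Y,\qquad Y\succeq0,\quad\operatorname{rank}Y\le K(\hb).
\]
Since $\|z_S\|_2^2\le2k\tau^2$, Weyl's inequalities show that this positive semidefinite matrix has at least $N^\kappa(\hb)$ eigenvalues not smaller than $\kappa_*^2$. Thus
\[
Q\ge\frac{\kappa_*^2\,N^\kappa(\hb)}{M\sqrt n},
\]
and \eqref{mean} follows from \eqref{trace}. If we instead treat $z_Sz_S^\top+Y$ as a matrix of rank at most $K(\hb)+1$, we find $N^\kappa(\hb)-1$ eigenvalues not smaller than $\kappa^2$. This proves the second assertion.

(ii) Let $L:=2\sqrt{\log p}$. Fix $a\ge0$ and $j\ge1$ with $a+j+1\le k$. Suppose that $\mathcal E_\kappa$ holds and that a cluster $G$ occupies the ranks $a+1,\dots,a+j+1$. Then $K(\hb)<|S|\le n$, so Lemma~\ref{lem:jac} applies. The vectors $v$ supported on $G$ with zero sum form a $j$-dimensional space orthogonal to $\mathcal L(\hb)$. For such $v$,
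\begin{equation}\label{contrast}
\|PAv\|_2=\min_{v'\in\mathcal L(\hb)}\|(I-ww^\top)A(v-v')\|_2\ge\kappa_*\|v\|_2 .
\end{equation}
Apply Lemma~\ref{lem:expand}(ii) with
\[
J=J_{a,j+1},\qquad d:=\min\{j,L^2\},\qquad \Delta:=d/L,\qquad t:=\Delta/(8\lambda_2kj).
\]
Lemma~\ref{lem:window} gives $G\subseteq W$ and $\|\xi\|_1\le\Delta$. By \eqref{det}, \eqref{contrast} and Bernoulli's inequality,
\[
\det\nabla H\ge\Big(1+\frac{t\kappa_*^2}{M\sqrt n}\Big)^j=\Big(1+\frac{d}{8\vartheta j}\Big)^j\ge(8\vartheta)^{-d}.
\]
Also $\Delta L+\Delta^2/2\le3d/2$. By \eqref{markov}, the event under consideration, intersected with $\{\|g\|_\infty\le L\}$, has probability at most $(8e^{3/2}\vartheta)^d\le(36\vartheta)^d$.

Now sum over $a$ and over $j\ge m-1$, using $36\vartheta<1/e$. The terms with $j\le L^2$ contribute at most $2k(36\vartheta)^{m-1}$. The others contribute at most $k^2e^{-L^2}\le1/p$. Finally, $\PP(\|g\|_\infty>L)\le2/p$ by \eqref{subg}.
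\end{proof}

Since $\lambda_2<\tau/(p-1)$, the theorem takes a simple form at the usual penalty level.

\begin{corollary}\label{cor:std}
In Theorem~\ref{thm:fixed}, let $p\to\infty$ with $\sqrt n\,\tau=O(\sqrt{\log p})$, $M$ bounded and $\kappa_*^2$ bounded below by a positive constant. Then, uniformly in $\mu$,
\[
\E\big[N(\hb)\mathbf 1_{\mathcal E_\kappa}\big]=O(k^2\log p/p).
\]
If $k\le p^\gamma$ for a fixed $\gamma\in(0,1)$, then the probability that $\mathcal E_\kappa$ holds and some cluster has more than $1/(1-\gamma)$ members tends to zero. For $\gamma<1/2$, this excludes all fusions.
\end{corollary}

\begin{proof}
The first claim is \eqref{mean}. For the second, $\vartheta=O(k\log p/p)$, so the first term in \eqref{big} is at most $p^{1-m(1-\gamma)+o(1)}$.
\end{proof}

\noindent\textit{Remark.}
Consider Gaussian noise and the pivotal rule $\lambda_1=cq_{1-\alpha}$ of \cite{wxs}, with the ratio $\lambda_2/\lambda_1=O(1/p)$ recommended there. Here $q_{1-\alpha}$ is a quantile of a statistic bounded by $\|A^\top\epsilon\|_\infty/\|\epsilon\|_2$. The standard bound on spherical caps gives $q_{1-\alpha}\le\sqrt{2\log(2p/\alpha)/n}$, so $\sqrt n\,\tau=O(\sqrt{\log p})$. A prediction bound $\|X\hb-\mu\|_2/\sqrt n=O(\sigma)$, such as theirs, gives $\hs=O(\sigma)$ with high probability. The small group counts in their experiments do not conflict with Corollary~\ref{cor:std}, because those counts merge entries whose magnitudes agree within a factor $6/5$.

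\section{Uniform Analysis over the Tuning Parameters}\label{sec:unif}

A union bound extends \eqref{big} to a finite grid of tuning parameters. Ties, however, occur on thin parameter regions that a grid may miss. In this section we control all parameters at once, under one more assumption.

\begin{assumption}\label{as:se}
There are an integer $2\le k_0\le p/4$ and $\kappa\in(0,1]$ such that $\|Av\|_2\ge\kappa\|v\|_2$ for all $v$ with at most $4k_0$ nonzero entries.
\end{assumption}

For a solution $\hb$, we measure the shrinkage in units of the noise by
\[
\omega:=\|A^\top(y-X\hb)\|_\infty/\sigma,\qquad\bar\omega:=\max\{1,\omega\}.
\]
By \eqref{kkt}, $\omega\le\sqrt n\,\tau\hs/\sigma$, which is $O(\sqrt{\log p})$ in the setting of Corollary~\ref{cor:std}.

\subsection{Stability of Sparse Fits}

For $\theta=(T,b)$ with $T\ge(p-1)b>0$, let $f_\theta$ and $c_j^\theta$ denote $f$ and $c_j$ with $(\tau,\lambda_2)$ replaced by $(T,b)$. Lemma~\ref{lem:window} holds for $f_\theta$ with the same proof. Put $x:=y/\sigma$. By \eqref{kkt}, an SRCL solution with residual $r\ne0$ gives
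\begin{equation}\label{scaled}
u:=\frac{\sqrt n\,\hb}{\sigma},\qquad
\theta:=\frac{\|r\|_2}{\sigma}(\tau,\lambda_2),\qquad
\zeta:=A^\top(x-Au)\in\partial f_\theta(u).
\end{equation}
Thus $u$ minimizes $\frac12\|x-Au\|_2^2+f_\theta(u)$. Conversely, every least-squares clustered Lasso solution with nonzero residual solves \eqref{srcl} for suitable parameters.

A small change of $\theta$ can make a sparse solution dense. To avoid this, we keep only the dual constraints on small sets.

\begin{definition}[$k$-Fit]
A vector $u\in\mathcal B_k$ is a \emph{$k$-fit} of $x$ at $\theta$ if $\zeta=A^\top(x-Au)$ satisfies $|\zeta(I)|\le c^\theta_{|I|}$ for all $|I|\le k$, and $\langle\zeta,v\rangle=f_\theta(v)$ for every level vector $v$ of $u$.
\end{definition}

\begin{lemma}\label{lem:fit}
Suppose that Assumptions~\ref{as:design}--\ref{as:se} hold, and fix $\theta$ and $k\le k_0$.
\begin{enumerate}
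\item[(i)] Each $x$ has at most one $k$-fit $u$. On the set where it exists, the residual $\varrho:=x-Au$ is a monotone function of $x$, and $\nabla\varrho=P_{V^\perp}$ a.e., where $V=A\mathcal L(u)$.
\item[(ii)] For all $\eta,L>0$ and every integer $j\ge1$,
\[
\PP\big(\|g\|_\infty\le L,\ y/\sigma\text{ has a $k$-fit with at least $j$ gaps}\le2\eta\big)\le e^{L+1/2}(4\eta k^2)^j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ and $u'$ be $k$-fits of $x$ and $x'$. By \eqref{layer}, $\langle\zeta',u\rangle\le f_\theta(u)=\langle\zeta,u\rangle$, and likewise with the roles exchanged. Hence
\[
\langle x-x',\varrho-\varrho'\rangle=\|\varrho-\varrho'\|_2^2+\langle u-u',\zeta-\zeta'\rangle\ge\|\varrho-\varrho'\|_2^2 .
\]
This proves monotonicity. If $x=x'$, it gives $Au=Au'$, so $u=u'$ by Assumption~\ref{as:se}. On the set where the level vectors are fixed, $P_V\varrho$ is constant and $P_{V^\perp}\varrho=P_{V^\perp}x$. This gives the derivative.

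For (ii), write $u=\sum_ld_lv_l$ and define
\[
\xi:=t\sum_l\min\{d_l,2\eta\}\,v_l,\qquad t:=(4\eta k^2)^{-1}.
\]
There are at most $2k$ level vectors, each with at most $k$ nonzero entries, so $\|\xi\|_1\le1$. The vector $u+\xi$ has the same level vectors as $u$. It is therefore the $k$-fit of $H(x)=x+A\xi$, with the same residual $\varrho$. Since $u+\xi$ determines $u$, the map $H$ is injective.

On the set where the level vectors are fixed, $(d_1,\dots,d_K,P_{V^\perp}x)$ are affine coordinates for $x$, because the vectors $Av_l$ are linearly independent. In these coordinates, $H$ multiplies each gap below $2\eta$ by $1+t$, translates the other gaps, and fixes $P_{V^\perp}x$. Thus $\det\nabla H\ge t^j$ a.e.\ on the event in question. Since $y/\sigma$ is a translate of $\epsilon$, the claim follows from \eqref{markov} with $\Delta=1$.
\end{proof}

The next lemma shows that a sparse solution is close to a $k$-fit at nearby parameters.

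\begin{lemma}\label{lem:pert}
Suppose that Assumptions~\ref{as:design} and \ref{as:se} hold. Let $u\in\mathcal B_k$ with $k\le k_0$, and suppose that $\zeta=A^\top(x-Au)\in\partial f_\theta(u)$. Let $\theta'=(T',b')$, $\delta$ and $\eta$ satisfy
\[
0\le T'-T\le\delta,\qquad 0\le b-b'\le\delta,\qquad b'>0,\qquad (2k)^{3/2}\delta/\kappa^2\le\eta\le b/k .
\]
Then $x$ has a $k$-fit $u'$ at $\theta'$ with $\|u'-u\|_2\le\eta$ and $\|\zeta'-\zeta\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Sort the indices by decreasing $\zeta_i$. Let $I_+$ be the first $k$ indices and $I_-$ the last $k$. Suppose that $|I|=j\le k$ and $I\not\subseteq I_+$. Let $I^*$ consist of the first $j$ indices, and put $s:=|I\setminus I^*|\ge1$. Then
\[
2\zeta(I)\le\zeta(I\cup I^*)+\zeta(I\cap I^*)\le c^\theta_{j+s}+c^\theta_{j-s}=2c_j^\theta-2bs^2 .
\]
The same argument applies to $-\zeta$. Hence
\begin{equation}\label{slack}
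\pm\zeta(I)\le c^\theta_{|I|}-b\qquad\text{if }|I|\le k\text{ and }I\not\subseteq I_\pm .
\end{equation}
Let $\mathcal C\subseteq\mathcal B_k$ be the cone of vectors that are nonnegative on $I_+$, nonpositive on $I_-$ and zero elsewhere. The constraints of the level vectors of $u$ are tight, so \eqref{slack} shows that $u\in\mathcal C$.

Let $u'$ minimize $\frac12\|x-Av\|_2^2+f_{\theta'}(v)$ over $v\in\mathcal C$. By the last expression in \eqref{layer}, $f_\theta-f_{\theta'}$ is Lipschitz on $\mathcal C$ with constant $(2k)^{3/2}\delta$. Adding the quadratic growth inequalities at the two minimizers $u$ and $u'$ gives
\[
\|A(u'-u)\|_2^2\le(f_\theta-f_{\theta'})(u')-(f_\theta-f_{\theta'})(u)\le(2k)^{3/2}\delta\,\|u'-u\|_2 .
\]
By Assumption~\ref{as:se}, both $\|u'-u\|_2$ and $\|A(u'-u)\|_2$ are at most $\eta$. So is $\|\zeta'-\zeta\|_\infty$.

Optimality of $u'$ gives $\langle\zeta',v\rangle\le f_{\theta'}(v)$ for all $v\in\mathcal C$. Equality holds at $u'$, and hence at its level vectors. This proves the required equalities, and also the inequality $\pm\zeta'(I)\le c^{\theta'}_{|I|}$ for $I\subseteq I_\pm$. For the remaining sets, \eqref{slack} gives $\pm\zeta'(I)\le c^\theta_{|I|}-b+k\eta\le c^{\theta'}_{|I|}$.
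\end{proof}

\subsection{The Uniform Bound and Its Consequences}

We now combine these lemmas with a discretization of $\theta$.

\begin{theorem}[All Tuning Parameters]\label{thm:unif}
Suppose that Assumptions~\ref{as:design}--\ref{as:se} hold, and put $\ell:=\log(p/\kappa)$. There is an absolute constant $C\ge1$ such that the following holds with probability at least $1-6/p$. We have $\|g\|_\infty\le2\sqrt\ell$, and for all $\lambda_1,\lambda_2>0$, all $k\le k_0$, every solution $\hb\in\mathcal B_k$ of \eqref{srcl}, and all $a\ge0$, $m\ge2$ with $a+m\le k$,
\begin{equation}\label{unif}
N_{a,m}(\hb)\,\log\Big(1+\frac{\kappa^2p\sqrt\ell}{km\,\bar\omega}\Big)\le C\ell .
\end{equation}
In particular, $N(\hb)\le C\ell+Ck^2\bar\omega\sqrt\ell/(\kappa^2p)$.
\end{theorem}

\begin{proof}
Put $q:=p/\kappa=e^\ell\ge8$ and $L:=2\sqrt\ell$. By \eqref{subg}, $\|g\|_\infty\le L$ except with probability $2/p$, and we work on this event. For $\Delta\le\sqrt\ell$, the factor $e^{\Delta L+\Delta^2/2}$ is at most $q^3$. Assumption~\ref{as:se} forces $4k_0\le n$, so almost surely no vector in $\mathcal B_{k_0}$ has zero residual.

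\medskip\noindent\textbf{\textit{Step 1}: the grid.}
For $h\in\{1,\frac12,\frac14,\dots\}$, set $\delta:=hq^{-5}$ and $\eta:=hq^{-3}$. Let $\Theta_h$ consist of the pairs $(T',b')$ of multiples of $\delta$ with $h/2\le b'\le2h$ and $(p-1)b'\le T'\le3p$. Then
\[
|\Theta_h|\le6pq^{10}/h\le q^{12}/h .
\]
We exclude two families of events.

The first is that, for some $\theta'\in\Theta_h$ and $k\le k_0$, the $k$-fit of $x=y/\sigma$ exists and has at least $17$ gaps not exceeding $2\eta$. Since $4\eta k^2\le h/q$, Lemma~\ref{lem:fit}(ii) bounds its probability by $(q^{13}/h)\,q^3(h/q)^{17}\le h/q$.

For the second, given $\theta'\in\Theta_h$ and $k,a,m$, define
\[
J':=[T'-2b'(a+m),\ T'-2b'(a-1)]\subset(0,\infty),\qquad t:=\frac{\sqrt\ell}{36hkm}.
\]
If the $k$-fit $u'$ at $\theta'$ exists, let $W':=\{i:|\zeta_i'|\in J'\}$, and let $P'$ project onto $(A\mathcal L(u'))^\perp$. We exclude the event that $u'$ exists and
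\begin{equation}\label{bad}
\|\phi_{J'}(\zeta')\|_1\le36hkm,\qquad\det\big(I+tA_{W'}^\top P'A_{W'}\big)\ge q^{19}h^{-2}.
\end{equation}
Apply Lemma~\ref{lem:expand} to the monotone map $\varrho$ of Lemma~\ref{lem:fit}(i). It bounds the probability of \eqref{bad} by $q^{-16}h^2$. There are at most $q^{15}/h$ choices of $(\theta',k,a,m)$, so their union has probability at most $h/q$.

After summing over $h$, the total excluded probability is at most $2/p+4/q\le6/p$.

\medskip\noindent\textbf{\textit{Step 2}: passing to a grid point.}
Take a nonzero solution $\hb\in\mathcal B_k$. Write $N_*:=N_{a,m}(\hb)$ and $Z:=\kappa^2p\sqrt\ell/(km\bar\omega)$. If $\omega>p$, then $N_*\log(1+Z)\le mZ\le\ell$, and \eqref{unif} holds. So assume $\omega\le p$.

Define $u$, $\theta$ and $\zeta$ by \eqref{scaled}, so that $\omega=\|\zeta\|_\infty$. The tight constraint of any level vector gives $\omega\ge T-(k-1)b$. Since $T\ge(p-1)b$ and $k\le p/4$, it follows that
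\begin{equation}\label{range}
T\le2\omega\le2p,\qquad b\le2\omega/p\le2 .
\end{equation}
Choose $h$ with $h<b\le2h$. Round $T$ up and $b$ down to multiples of $\delta$, obtaining $\theta'\in\Theta_h$. Lemma~\ref{lem:pert} provides a $k$-fit $u'$ at $\theta'$ with $\|u'-u\|_2\le\eta$ and $\|\zeta'-\zeta\|_\infty\le\eta$.

The interval $J'$ has length $2b'(m+1)\le6hm$. If $\phi_{J'}(\zeta_i')\ne0$, then $|\zeta_i|>T-(2k+1)b$. By Lemma~\ref{lem:window}(i), there are at most $4k+2\le6k$ such indices. Thus the first condition in \eqref{bad} holds, and the second must fail.

\medskip\noindent\textbf{\textit{Step 3}: counting eigenvalues.}
Let $W_0$ be the union of the clusters of $u$ with ranks in $\{a+1,\dots,a+m\}$. Since $2k\delta+\eta\le2b'$, Lemma~\ref{lem:window}(ii) gives $W_0\subseteq W'$.

Entries that are tied in $u$ differ by at most $2\eta$ in $u'$. They become tied again when we close all gaps of $u'$ not exceeding $2\eta$. There are at most $16$ such gaps, and closing one removes at most one distinct value. Hence $u'$ takes at most $16$ more distinct values on $W_0$ than $u$ does.

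The vectors supported on $W_0$ and orthogonal to $\mathcal L(u')$ therefore form a space of dimension at least $N_*-16$. For $v$ in this space,
\[
\|P'Av\|_2=\min_{v'\in\mathcal L(u')}\|A(v-v')\|_2\ge\kappa\|v\|_2 .
\]
The failure of the second condition in \eqref{bad} now gives
\begin{equation}\label{final}
(N_*-16)\log(1+t\kappa^2)\le19\ell+2\log(1/h).
\end{equation}

By \eqref{range}, $t\kappa^2\ge Z/72$, so $\log(1+t\kappa^2)\ge\log(1+Z)/72$. If $h\ge q^{-10}$, the right side of \eqref{final} is at most $39\ell$. If $h<q^{-10}$, we use $t\kappa^2\ge q^{-3}/h$ instead. The logarithm on the left is then at least $0.7\log(1/h)$, and the right side is at most $3.9\log(1/h)$, so $N_*\le21$. Since $\log(1+Z)\le2\ell$, both cases give \eqref{unif}.

The last assertion follows by taking $(a,m)=(0,k)$ and using $1/\log(1+Z)\le1+1/Z$.
\end{proof}

Applying \eqref{unif} to a single cluster shows what it costs to produce one. Let $\bar\kappa$ satisfy $\|Av\|_2\le\bar\kappa\|v\|_2$ for all $v$ with at most $2k_0$ nonzero entries.

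\begin{corollary}[Cost of a Cluster]\label{cor:price}
On the event of Theorem~\ref{thm:unif}, let $\hb\in\mathcal B_{k_0}$ be a nonzero solution for any tuning parameters. Let $k$ be the least integer with $\hb\in\mathcal B_k$, and put $\Gamma:=\kappa^2p/(k\bar\omega\sqrt\ell)$.
\begin{enumerate}
\item[(i)] If $\Gamma\ge4C$, every cluster has at most $2C\ell/\log(1+\Gamma/(2C))$ members.
\item[(ii)] We have $k\bar\omega\le k+2\bar\kappa\sqrt k\,\|y\|_2/\sigma$.
\item[(iii)] Suppose that $\epsilon$ is standard Gaussian and $k\le\kappa^2p/(32C\ell)$. If $\hb$ has a cluster with at least $2C\ell$ members, then
\begin{equation}\label{price}
\|X\hb-\mu\|_2^2\ge\frac{\kappa^4}{256\,C^2\bar\kappa^2}\cdot\frac{\sigma^2p^2}{k\ell}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
The bound in (i) is at least $1$, so consider a cluster of size $m\ge2$ and put $s:=m/\ell$. Inequality \eqref{unif} for its ranks gives $s\log(1+\Gamma/s)\le2C$. The left side increases with $s$. If $\Gamma\ge4C$, it exceeds $2C$ at $s=2C$. Hence $s<2C$, and so $s\log(1+\Gamma/(2C))\le2C$. This proves (i).

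Let $S$ be the support and $v:=\operatorname{sign}(\hb)$. Then $v$ is a sum of at most two level vectors, and $|S|\ge k$. Since $\omega\le T$,
\begin{equation}\label{signs}
\langle v,\zeta\rangle\ge|S|\big(T-(k-1)b\big)\ge|S|\,\omega/2,\qquad\|Av\|_2\le\bar\kappa\sqrt{|S|}.
\end{equation}
Comparing $\hb$ with $0$ in \eqref{srcl} gives $\|r\|_2\le\|y\|_2$. Since $\zeta=A^\top r/\sigma$, we obtain $\sqrt k\,\omega\le2\bar\kappa\|y\|_2/\sigma$, which proves (ii).

In (iii), part (i) forces $\Gamma<4C$. Therefore $\omega>\kappa^2p/(4Ck\sqrt\ell)\ge8\sqrt\ell$. We have $\zeta=A^\top(\mu-X\hb)/\sigma+g$ and $\|g\|_\infty\le\omega/4$. Thus \eqref{signs} gives $\|\mu-X\hb\|_2\ge\sigma\sqrt k\,\omega/(4\bar\kappa)$, and \eqref{price} follows.
\end{proof}

\noindent\textit{Remark.}
Suppose that $\kappa$ and $\bar\kappa$ are of order one. If $n\le p^{1-c}$ and $\|y\|_2=O(\sigma\sqrt n)$, then (ii) gives $\Gamma\ge p^{c-o(1)}$. By (i), every solution in $\mathcal B_{k_0}$ has clusters of size $O(1/c)$, however it is tuned and however large the true groups are. For stronger signals, \eqref{price} should be compared with the mean squared error of unpenalized least squares, which is at most $\sigma^2\min\{n,p\}$. The bound \eqref{price} is of larger order as soon as $k\log p=o(p)$.

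\section{Sharpness of the Bounds}\label{sec:sharp}

We now show that an orthogonal design attains the bounds of Section~\ref{sec:fixed}. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail function.

\begin{theorem}\label{thm:sharp}
Let $n=p\to\infty$, $X=\sqrt n\,I_p$ and $y=\epsilon\sim N(0,I_p)$. Fix $\gamma\in(0,1)$, and put $k=\lfloor p^\gamma\rfloor$, $\varepsilon_p=1/\log p$, $M=1+\varepsilon_p$ and $\kappa=1$. Choose $\lambda_2=\lambda_1/p$ so that $t_p:=\sqrt n\,\tau$ satisfies $p\bar\Phi(t_p)=(1-\varepsilon_p)k$. Then $\PP(\mathcal E_\kappa)\to1$, and the following hold.
\begin{enumerate}
\item[(i)] If $\gamma>1/2$, the ratio of the two sides of \eqref{mean} tends to one.
\item[(ii)] For each integer $m<1/(1-\gamma)$, with probability tending to one $\hb$ has a cluster of size at least $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $t_p\sim\sqrt{2\log(p/k)}$, $b_0:=\sqrt n\,\lambda_2=t_p/(2p-1)$ and $\kappa_*\to1$. Since $A=I_p$, we have $z=w$.

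We first locate the support $S$. From
\[
\lambda_1|S|\le\langle\operatorname{sign}(\hb),w\rangle\le\sqrt{|S|}
\]
we get $|S|\le4p/t_p^2=o(p)$. Moreover,
\begin{equation}\label{sand}
\sum_{j\notin S}\epsilon_j^2\le p\,\hs^2\le\|\epsilon\|_2^2 ,
\end{equation}
so $\hs\to1$ in probability. Since $\epsilon_j=\sqrt n\,\hb_j+\sqrt n\,\hs z_j$, Lemma~\ref{lem:window} gives
\begin{equation}\label{thr}
|\epsilon_j|>\hs\,(t_p-2b_0|S|)\quad(j\in S),\qquad|\epsilon_j|\le\hs\,t_p\quad(j\notin S).
\end{equation}
The first inequality implies $|S|\le p^{\gamma+o_P(1)}$. Substitute this into \eqref{sand} and \eqref{thr}. For some $c>0$, with probability tending to one, $|\hs-1|\le p^{-c}$ and
\[
S_0:=\{j:|\epsilon_j|>t_p+p^{-c}\}\subseteq S\subseteq\{j:|\epsilon_j|>t_p-p^{-c}\}.
\]
The number of selected coefficients of each sign is therefore $(1-\varepsilon_p)k$, up to a polynomially small relative error. Thus $\PP(\mathcal E_\kappa)\to1$.

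If $\hb_i>\hb_j$ are nonzero and of the same sign, Lemma~\ref{lem:window}(ii) gives $z_i-z_j\ge2\lambda_2$, and hence $\epsilon_i-\epsilon_j>2\hs b_0$. Call a pair $\{i,j\}\subseteq S_0$ \emph{close} if $|\epsilon_i-\epsilon_j|\le2(1-\varepsilon_p)b_0$. With probability tending to one, every close pair is tied.

For (i), the number $Y$ of close pairs satisfies
\[
\E Y\sim2\binom p2\,4b_0\int_{t_p}^\infty\varphi(s)^2\,ds\sim2b_0k^2t_p\to\infty .
\]
Here we used $\int_t^\infty\varphi^2\sim t\bar\Phi(t)^2/2$. The expected number of ways to choose two close pairs sharing an index is $O(k^3b_0^2t_p^2)=o(\E Y)$. It follows that $\operatorname{Var}Y=O(\E Y)$, and that there are $(1-o_P(1))\E Y$ disjoint close pairs. Disjoint tied pairs contribute one fusion each, so
\[
\E[N(\hb)\mathbf 1_{\mathcal E}]\ge(1-o(1))\,2b_0k^2t_p .
\]
This is asymptotic to the right side of \eqref{mean}.

For (ii), the interval $[t_p+1/t_p,\ t_p+2/t_p]$ contains $p^{1+o(1)}$ disjoint bins of length $b_0$. Each bin receives at least $m$ of the $\epsilon_j$ with probability $p^{-m(1-\gamma)+o(1)}$. For multinomial counts, the probability that all are below $m$ is at most the product of the individual probabilities \cite{mallows}. Here this product is at most $\exp(-p^{1-m(1-\gamma)+o(1)})\to0$. All pairs within one bin are close, which proves the claim.
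\end{proof}

\noindent\textit{Remark.}
The order $p^2/k$ in \eqref{price} is also correct, up to logarithmic factors. Take $A=I_p$ and $x=B\mathbf 1_G+\epsilon$, where $|G|=k$, $B$ is large and $\|\epsilon\|_\infty\le L:=2\sqrt{\log p}$. In \eqref{scaled}, choose $b=2L/k$ and $T=3L+(p-1)b$. Let $\bar\epsilon$ be the mean of $\epsilon$ over $G$. Then
\[
u=\big(B+\bar\epsilon-3L-(p-k)b\big)\mathbf 1_G
\]
is a solution. Indeed, the optimality condition holds with the subgradients $(\epsilon_i-\epsilon_j)/(2L)$ for pairs inside $G$, zero for pairs outside $G$, and $(\epsilon_i+2L)/(3L)$ for $|u_i|$ with $i\notin G$. This solution recovers $G$ as one cluster, with squared prediction error $O(\sigma^2p^2\log p/k)$.

\section{Conclusion}\label{sec:con}

In this paper, we bounded the number of coefficients that the square-root clustered Lasso fuses. For every normalized design and every signal, we obtained a finite-sample bound with a sharp leading constant. At the usual penalty level, it shows that almost all fusions in a sparse fit are accounted for by collinearity of the selected columns. Under a sparse eigenvalue condition, we showed that no choice of the tuning parameters produces a sizeable cluster in a sparse fit without a very large prediction error.

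These results do not restrict fits that select a fixed fraction of the variables. The uniform bound requires Assumption~\ref{as:se}, and we did not optimize its constant. It remains open whether that assumption can be replaced by the numerical rank used in Theorem~\ref{thm:fixed}, and what the exact logarithmic factor in \eqref{price} is.

\begin{thebibliography}{99}
\bibitem{bach} F. Bach (2013). Learning with submodular functions: a convex optimization perspective. \emph{Found. Trends Mach. Learn.} 6, 145--373.
\bibitem{bbrm} K. Behdin, R. Benbaki, P. Radchenko, R. Mazumder (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.
\bibitem{bv} R. Beier, B. V\"ocking (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 855--881.
\bibitem{bcw} A. Belloni, V. Chernozhukov, L. Wang (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 791--806.
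\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{br} H. D. Bondell, B. J. Reich (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. \emph{Biometrics} 64, 115--123.
\bibitem{fn} M. Figueiredo, R. Nowak (2016). Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. \emph{Proc. AISTATS}, 930--938.
\bibitem{hwbk} I. Hejn\'y, J. Wallin, M. Bogdan, M. Kos (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
\bibitem{kfw} Z. T. Ke, J. Fan, Y. Wu (2015). Homogeneity pursuit. \emph{J. Amer. Statist. Assoc.} 110, 175--194.
\bibitem{lin} M. Lin, Y.-J. Liu, D. Sun, K.-C. Toh (2019). Efficient sparse semismooth Newton methods for the clustered Lasso problem. \emph{SIAM J. Optim.} 29, 2026--2052.
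\bibitem{mallows} C. L. Mallows (1968). An inequality involving multinomial probabilities. \emph{Biometrika} 55, 422--424.
\bibitem{st} U. Schneider, P. Tardivel (2022). The geometry of uniqueness, sparsity and clustering in penalized estimation. \emph{J. Mach. Learn. Res.} 23; arXiv:2004.09106.
\bibitem{she} Y. She (2010). Sparse regression with exact clustering. \emph{Electron. J. Stat.} 4, 1055--1096.
\bibitem{tib} R. Tibshirani (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58, 267--288.
\bibitem{tt} R. J. Tibshirani, J. Taylor (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 1198--1232.
\bibitem{uz} A. S. \"Ust\"unel, M. Zakai (2000). \emph{Transformation of Measure on Wiener Space}. Springer.
\bibitem{wxs} S. Wang, Y. Xiao, M. Shi (2026). Square-root clustered Lasso for high-dimensional linear regression with finite-sample theory and efficient algorithm implementation. arXiv:2610.35390.
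\end{thebibliography}

\end{document}
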